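# Exact Hierarchies for Resolution with Small Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution with small symmetries, introduced by Gaevoy, may reuse a derivation under a symmetry that moves at most $k$ variables. The symmetries may be global, local or dynamic, and they may or may not negate variables. For local symmetries of constant size, the known separations lose a constant factor in $k$.

We remove this loss. For every $k\ge2$, the weakest system of level $k$ (positive global symmetries) is exponentially separated from the strongest static system of level $k-1$ (local symmetries with complementation). On formulas with $N$ variables, this holds for all $k\le N^{1-\varepsilon}$ and for all even $k\le N/4$. Some arithmetic restriction is necessary, since the separation fails for prime $k=\Omega(N)$. We also determine all p-simulations between static systems whose symmetry size is constant or unbounded.

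Dynamic symmetries behave differently once the weakening rule is allowed. Complementary symmetries of size two then simulate symmetries of any size. The overhead is quasi-polynomial in general, and polynomial on formulas that contain a clause of bounded width.

## 1 Introduction

A Resolution refutation of a symmetric formula may have to repeat one argument many times. The symmetry rule of Krishnamurthy [11] replaces each repetition by a single step. In SR-I the symmetry must preserve the whole formula. In SR-II it only has to map the input clauses used by the argument to input clauses. Urquhart [13] allowed symmetries to negate variables, which gives SRC-I and SRC-II. These four systems are called *static*. In the *dynamic* systems SR-III and SRC-III of Szeider [12], derived clauses may also serve as premises.

Gaevoy [8] refined each system $\Pi$ to a family $k$-$\Pi$, in which a symmetry may move at most $k$ variables. This paper asks when one more variable makes a difference.

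### 1.1 Previous work

Lower bounds and separations for unrestricted static symmetries were proved in [2, 12, 13]. For the different mechanism of symmetry breaking, Ben-Israel, Ben-Sasson and Karger [3] obtained exponential speed-ups from symmetries of constant size.

The hierarchy theorems of [8] give the following exponential separations, where $N$ is the number of variables:

- $k$-SRC-I from $(k-1)$-SRC-I, for $k\ge3$;
- $(24k+3)$-SRC-I and $(16k+3)$-SRC-II from $(k+1)$-SRC-II;
- $2k$-SR-I from $(2k-1)$-SRC-II, for $\log N\le k=o(N)$.

That paper asks whether an additive constant suffices for local symmetries of sublogarithmic size. It also asks whether systems below 3-SRC-I and 6-SR-I are stronger than Resolution, and singles out 1-SRC-II and 2-SRC-III.

### 1.2 Our contribution

Our main result, Theorem 11, is that **$k$-SR-I is exponentially separated from $(k-1)$-SRC-II for every $k\ge2$**. The parameter may grow: the theorem covers all $k\le N^{1-\varepsilon}$ and all even $k\le N/4$. In contrast, levels $k$ and $k-1$ of SR-I have polynomially related proof sizes when $k=\Omega(N)$ is prime (Theorem 12). Our lower bounds have the form $2^{N^{\Omega(1)}}$. We do not optimize the exponent, and for constant $k$ it is smaller than in [8].

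We then find the optimal sizes in the separations between different types of symmetries. The table gives the least $k$ for which the separation is proved.

| System | Separated from | In [8] | Here |
|---|---|---|---|
| $k$-SR-I | Res | 6 | 2 |
| $k$-SRC-I | SR-II | 164 | 2 |
| $k$-SRC-II | SR-II | 164 | 1 |
| $k$-SR-II | SRC-I | 6 | 2 |
| $k$-SRC-II | SRC-I | 3 | 1 |
| $k$-SR-III | SRC-II | 6 | 2 |
| $k$-SRC-III | SRC-II | 3 | 1 |

For constant or unbounded $k$, this decides exactly when a static system p-simulates any of the other systems (Corollary 16). We also separate 1-SRC-II from constant-depth Frege (Theorem 17). Both questions above therefore have positive answers.

Finally, with the weakening rule, 2-SRC-III simulates SRC-III quasi-polynomially, and 2-SR-III p-simulates SR-III on formulas of bounded width (Corollary 19). The systems of [8] do not include weakening, and we do not settle the dynamic hierarchy without it.

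### 1.3 Our methods

The lower bounds for local symmetries in [8] make individual clauses immovable. This is difficult to do exactly for an arbitrary $k$, because a clause and its image under a $k$-cycle may differ in very few variables. We make *sets* of clauses immovable instead.

Each axiom is protected by a *lock*, which is opened by refuting a list of small contradictions called *pins*. If the justification of a symmetry step opens a lock, then its pin clauses prevent a small symmetry from doing anything useful. Otherwise its conclusion follows from the few axioms whose locks it mentions.

We borrow several ingredients. Marking clauses by their lengths comes from [2, 8, 12]. Forcing a refutation to make extra queries before it uses an axiom is the idea behind the guarded formulas of [1]. The conversion of width bounds into size bounds by a random substitution is due to Alekhnovich and Razborov (see [4]).

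For dynamic symmetries, we weaken a derivation by a clause that is already known and then permute its variables two at a time. This resembles the use of a switch variable in simulations between redundancy rules [6, 10].

### 1.4 Organization of the paper

Section 2 fixes the definitions. Section 3 constructs locked formulas and proves general bounds for them. Section 4 separates sizes of symmetries, and Section 5 separates their types. Section 6 treats constant-depth Frege and dynamic symmetries.

## 2 Preliminaries

A clause is a set of literals, possibly tautological. For a tuple $z$ of variables and a word $a$, we write $[z\ne a]$ for the clause that is false exactly when $z=a$.

**Definition 1.** A *symmetry* is a permutation $\varphi$ of the literals that commutes with negation. It is a *$k$-symmetry* if $\varphi(x)\ne x$ for at most $k$ variables $x$. It is *positive* if it maps variables to variables. A *flip* negates one variable and fixes the others.

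**Definition 2** ([8]). A proof from $\Phi$ is a sequence of clauses, called lines, with repetitions allowed. Each line is an input clause or the conclusion of a step. An inference $\Gamma\vdash A$ is *established* if $A$ can be reached from clauses of $\Gamma$ by chaining steps already made. There are two kinds of steps.

1. *Resolution* has premises $A\lor x$ and $B\lor\neg x$ and conclusion $A\lor B$.
2. *Symmetry* has premises $\varphi(\Gamma)$ and conclusion $\varphi(A)$, where $\varphi$ is a $k$-symmetry and the *justification* $\Gamma\vdash A$ is established.

All premises, and all clauses of $\Gamma$, must be input clauses or earlier lines. This system is $k$-SRC-III. The system $k$-SRC-II requires $\Gamma,\varphi(\Gamma)\subseteq\Phi$, and $k$-SRC-I requires $\Gamma=\varphi(\Gamma)=\Phi$. The SR versions allow only positive symmetries. We omit $k$ when $k=\infty$.

By induction on the proof, if $\Gamma\vdash A$ is established, then $A$ has an ordinary Resolution derivation from $\Gamma$. In particular $\Gamma\models A$.

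Let $S_\Pi(\Phi)$ be the least number of lines in a $\Pi$-refutation of $\Phi$. We say that $\Pi$ is *exponentially separated* from $\Pi'$ if some formulas with $N$ variables and $\mathrm{poly}(N)$ clauses have $S_\Pi=\mathrm{poly}(N)$ and $S_{\Pi'}\ge2^{N^{\Omega(1)}}$. Reindexing such a family gives a separation in the sense of [8].

A refutation is *regular* if no variable is a pivot twice on one path. Our base formulas are the 3-CNF ordering principles.

**Theorem 3** (Bonet and Galesi [5]). *There are 3-CNF formulas $F_n$ with $O(n^2)$ variables and $O(n^3)$ clauses that have regular Resolution refutations of size $\mathrm{poly}(n)$, and all of whose Resolution refutations have width $\Omega(n)$.*

We fix such a regular refutation, with no unused or tautological lines. We write $F_n=D_1\land\dots\land D_m$ and let $X$ be its set of variables.

The next lemma adapts the argument of [8, Theorem 18] so that tautological lines are allowed.

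**Lemma 4.** *Let a non-tautological clause $A$ have a Resolution derivation from $\Gamma$, and let $Z$ be a set of variables. Suppose that $B$ and $\varphi(B)$ have the same literals over $Z$ for every $B\in\Gamma$. Then every literal of $A$ over $Z$ belongs to $\varphi(A)$.*

*Proof.* Let $\ell\in A$ be a literal over $Z$, and put $\ell'=\varphi^{-1}(\ell)$. We must show that $\ell'\in A$, so assume $\ell'\ne\ell$. The sets $U=\{\ell,\neg\ell'\}$ and $U'=\{\neg\ell,\ell'\}$ are then disjoint.

For $B\in\Gamma$ we have $\ell\in B\iff\ell\in\varphi(B)\iff\ell'\in B$, and likewise for the negations. So $B$ meets $U$ if and only if it meets $U'$.

Resolution preserves this property. That is clear if the pivot does not occur in $U$. Otherwise one premise loses a literal of $U$ and keeps one of $U'$, and the other premise does the opposite. The resolvent then meets both sets.

Hence $A$ meets $U'$. Since $\neg\ell\notin A$, we get $\ell'\in A$. ∎

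## 3 Locked Formulas

In this section $\mathcal S$ is either the class of $k$-symmetries or the class of positive $k$-symmetries, for some $k\le\infty$.

### 3.1 The construction

**Definition 5.** An *encoding* of $X$ consists of a set $Y$ of variables, a group $H$ of symmetries of $Y$, and the following data.

1. *Cells.* The set $Y$ is partitioned into cells: one cell $Y_x$ for each $x\in X$, and possibly others. Each cell has a nonempty set of *legal* words. An assignment is legal if it is legal on every cell. The group $H$ maps each cell to itself and preserves legality.
2. *Values.* The legal words of $Y_x$ are partitioned into nonempty sets $W_{x,0}$ and $W_{x,1}$, which encode the two values of $x$. Within each set, every variable of $Y_x$ takes each value on at least a quarter of the words.
3. *Literals.* Each literal $\ell$ of $x$ has a set $\mathcal E_\ell$ of clauses over $Y_x$. A legal assignment satisfies all of $\mathcal E_\ell$ if and only if the value it encodes makes $\ell$ true.
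4. *Pins.* There are $H$-invariant sets of clauses $\mathcal P_1,\dots,\mathcal P_T$, each over at most three cells. Every legal assignment $\alpha$ falsifies exactly one clause $P_t(\alpha)$ of each $\mathcal P_t$. Together, the clauses $P_t(\alpha)$ mention all of $Y$.

Unless stated otherwise, we take
$$\mathcal E_x=\{[Y_x\ne u]:u\in W_{x,0}\},\qquad \mathcal E_{\neg x}=\{[Y_x\ne u]:u\in W_{x,1}\}.$$
The *size* $s$ of the encoding is a common upper bound on $|Y|$, on each $|\mathcal E_\ell|$, on $\sum_t|\mathcal P_t|$, on the number of legal words of a cell, and on the number of symmetries that $H$ induces on a cell.

**Definition 6.** An encoding is *$\mathcal S$-mobile* if each $\mathcal E_\ell$ is an $H$-orbit, and any of its clauses is mapped to any other by an element of $H\cap\mathcal S$ that is the identity on the cells of all other variables of $X$.

It is *$\mathcal S$-rigid* if the following holds for every legal $\alpha$: whenever a symmetry $\psi\in\mathcal S$ of $Y$ keeps every $P_t(\alpha)$ in its $H$-orbit, it maps every $P_t(\alpha)$ to itself.

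We express legality by a formula $L$. Order the variables of each cell. For each minimal word that is not a prefix of a legal word, put into $L$ the clause forbidding this prefix, together with its images under $H$. Then $L$ is $H$-invariant, has $\mathrm{poly}(s)$ clauses, and its models are the legal assignments.

The clause $D_j$ is encoded by the set
$$M_j=\Big\{\bigvee_{\ell\in D_j}C_\ell\;:\;C_\ell\in\mathcal E_\ell\text{ for all }\ell\in D_j\Big\}.$$
We add a trivial pin $\mathcal P_0$ that consists of the empty clause. Let $r$ be least with $2^r\ge T+3$. Fix a map $t$ from the nonconstant words of $\{0,1\}^r$ onto $\{0,\dots,T\}$.

**Definition 7.** For each $j\le m$, take a tuple $z_j$ of $r$ new variables, called a *selector*. *Lock $j$* consists of

- the *main clauses* $C\lor[z_j\ne a]$, for $a\in\{0^r,1^r\}$ and $C\in M_j$;
- the *pin clauses* $C\lor[z_j\ne a]$, for nonconstant $a$ and $C\in\mathcal P_{t(a)}$.

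Divide these clauses into *classes*. Main clauses share a class if they have the same $j$ and $a$. Pin clauses share a class if they have the same $j$ and $a$ and their parts $C$ lie in one $H$-orbit. Number the classes $1,\dots,K$, placing those that come from $\mathcal P_0$ last.

Let $\lambda$ be the largest length of a clause in $L$ or in a lock. Extend every clause of class $i$ to length $\lambda+i$ by an initial segment $p_1\lor p_2\lor\cdots$ of a common sequence of new *padding* variables.

The *locked formula* $\Phi$ consists of $L$, the padded locks, and the unit clauses $\neg p_e$.

The construction needs at most
$$|Y|+mr+\lambda+K \tag{1}$$
variables. We can reach any larger number by adding unused padding variables with their unit clauses. This does not affect the bounds below.

### 3.2 Upper bound

**Theorem 8.** *If the encoding is $\mathcal S$-mobile, then $\Phi$ has a refutation of size $\mathrm{poly}(n,s)$ that uses only global symmetries from $\mathcal S$.*

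*Proof.* Suppose that $\Gamma$ is a set of clauses over at most three cells and that $L\cup\Gamma$ is unsatisfiable. Query these cells in order, stopping as soon as a prefix has no legal extension. This decision tree has size $\mathrm{poly}(s)$. It gives a Resolution refutation of $L\cup\Gamma$ of size $\mathrm{poly}(s)$ within these cells.

First remove the padding with the unit clauses. For nonconstant $a$, run the refutation of $L\cup\mathcal P_{t(a)}$ on the pin clauses of lock $j$. Since $L$ is satisfiable, at least one pin clause is used, and the result is $[z_j\ne a]$. Resolving away $z_j$ now gives each clause of $M_j$ in $O(2^r)$ steps.

Fix a clause $E_\ell\in\mathcal E_\ell$ for every literal $\ell$, and put $C^*=\bigvee_{\ell\in C}E_\ell$. We derive $C^*$ for each line $C$ of the refutation of $F_n$. For the axioms, $D_j^*\in M_j$.

Consider a step with premises $A\lor x$ and $B\lor\neg x$. Every element of $H$, extended by the identity, is a global symmetry of $\Phi$. By mobility we can therefore derive $A^*\lor E$ for all $E\in\mathcal E_x$, and $B^*\lor E$ for all $E\in\mathcal E_{\neg x}$.

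Now run the refutation of $L\cup\mathcal E_x\cup\mathcal E_{\neg x}$ on these clauses. It uses both $\mathcal E_x$ and $\mathcal E_{\neg x}$, since each of them is consistent with $L$. The result is $A^*\lor B^*=(A\lor B)^*$. ∎

### 3.3 Lower bound

**Theorem 9.** *If the encoding is $\mathcal S$-rigid, then every refutation of $\Phi$ with local symmetries from $\mathcal S$ has $2^{\Omega(n)}$ lines. The implied constant does not depend on the encoding.*

*Proof.* Suppose that a refutation has fewer than $(16/15)^w$ lines, where $w$ is a positive integer. We show that $F_n$ has a refutation of width at most $4w$. Theorem 3 then gives $w=\Omega(n)$.

**The substitution.** For each $x$, choose words $u_{x,0}\in W_{x,0}$ and $u_{x,1}\in W_{x,1}$. Set each selector to $0^r$ or $1^r$. All these choices are uniform and independent. Give the remaining cells fixed legal words, and set the padding to $0$.

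For an assignment $\xi$ to $X$, let $\rho(\xi)$ be the resulting total assignment in which $Y_x=u_{x,\xi(x)}$. As a function of $\xi$, each variable of $\Phi$ is a constant or a literal. So each clause $C$ becomes a clause $C|_\rho$ over $X$, or becomes identically true. In the latter case we call $C$ *dead*.

Each cell $Y_x$ and each selector that $C$ mentions makes a literal of $C$ constantly true with probability at least $1/16$. These events are independent. By the union bound, we can fix $\rho$ so that every line that is not dead mentions fewer than $w$ such cells and selectors in total.

All input clauses other than the main clauses are dead. A main clause $C$ of lock $j$ satisfies $D_j\models C|_\rho$.

**Claim.** *Let $A'=\varphi(A)$ be the conclusion of a symmetry step with justification $\Gamma\vdash A$, and suppose $A'\notin\Phi$. Let $J$ be the set of indices $j$ such that $A'$ mentions $z_j$. Then*
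$$A|_\rho\land\bigwedge_{j\in J}D_j\models A'|_\rho .$$

*Proof of the claim.* Let $\xi$ satisfy $D_j$ for all $j\in J$, and suppose that $\beta=\rho(\xi)$ falsifies $A'$. We show that $\beta$ falsifies $A$. Let $\alpha$ be the restriction of $\beta$ to $Y$, which is legal.

*Step 1: some lock is opened.* The assignment $\beta$ satisfies $L$, the unit clauses $\neg p_e$, and every lock with index in $J$. Suppose that for each $j\notin J$ we could reset $z_j$ so as to satisfy the clauses of lock $j$ that lie in $\varphi(\Gamma)$. Doing so for all these $j$ at once would satisfy $\varphi(\Gamma)$ and leave $A'$ false. This contradicts $\varphi(\Gamma)\models A'$.

So there is an index $j$ such that, for every $a\in\{0,1\}^r$, the set $\varphi(\Gamma)$ contains a clause
$$B_a=C_a\lor[z_j\ne a]\lor(\text{padding})$$
with $C_a$ false under $\alpha$. If $a$ is nonconstant and $t(a)\ge1$, then $C_a=P_{t(a)}(\alpha)$.

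*Step 2: literals over $Y$.* Put $\psi=\varphi^{-1}$. The clause $\psi(B_a)$ lies in $\Gamma\subseteq\Phi$ and has the same length as $B_a$. It therefore lies in the class of $B_a$.

Take $a_0$ with $t(a_0)=0$. The class of $B_{a_0}$ has one element, so $\psi$ permutes the set $U$ of variables of $B_{a_0}$. By the numbering of the classes, whenever $t(a)\ge1$, the set $U$ contains all selector and padding variables in the class of $B_a$. It contains no variable of $Y$.

For such $a$, it follows that $\psi$ maps $C_a$ onto the $Y$-part of $\psi(B_a)$, which lies in the $H$-orbit of $C_a$. The clauses $P_t(\alpha)$ mention all of $Y$, so $\psi$ restricts to a symmetry of $Y$. This restriction belongs to $\mathcal S$.

By rigidity, $\psi$ maps each $P_t(\alpha)$ to itself. The union of these clauses is the set of literals over $Y$ that are false under $\alpha$, so $\psi$ permutes this set. If $\ell\in A$ is a literal over $Y$, then $\varphi(\ell)\in A'$ is a false literal over $Y$. Hence $\ell$ is false.

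*Step 3: selector literals.* For $B\in\Gamma$, the input clauses $B$ and $\varphi(B)$ have equal length. So either they lie in one class, or neither belongs to a lock. In both cases they have the same selector literals. The clause $A$ is not a tautology, because $A'$ is not. By Lemma 4, the selector literals of $A$ belong to $A'$, and so they are false.

*Step 4: padding literals.* Positive padding literals are false under $\beta$. A literal $\neg p_e$ occurs in $\Phi$ only as a unit clause, so it occurs in no resolvent. If it belonged to $A$, we would have $A\in\Gamma$ and hence $A'\in\Phi$. This proves the claim.

**A narrow refutation.** We show by induction that, for each line $C$ that is not dead, some subclause of $C|_\rho$ can be derived from $F_n$ in width $4w$. There are three cases.

- If $C$ is an input clause, then $C|_\rho$ follows from one axiom $D_j$.
- If $C$ is a resolvent, then $C|_\rho$ follows from the images of its two premises.
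- Otherwise, by the claim, $C|_\rho$ follows from the image of one earlier line and fewer than $w$ axioms.

Omit dead premises, and replace the others by the subclauses already derived. The resulting clauses mention at most $4w$ variables in total. By the implicational completeness of Resolution, a subclause of $C|_\rho$ can be derived from them in width $4w$. Applying this to the empty clause finishes the proof. ∎

## 4 Separating Consecutive Sizes

We now need encodings that are mobile for positive $k$-symmetries and rigid for all $(k-1)$-symmetries. Call such an encoding *$k$-exact*.

**Lemma 10.**

1. *For every $k\ge2$ there is a $k$-exact encoding of size $\mathrm{poly}(n,k)$ whose locked formula has $O(kn^5)$ variables.*
2. *For every even $k\ge72|X|^2$ there is a $k$-exact encoding of size $\mathrm{poly}(n,k)$ whose locked formula has at most $19k/6+\mathrm{poly}(n)$ variables.*

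### 4.1 Cyclic intervals

*Proof of Lemma 10(1).* Assume first that $k\ge3$, and put $h=\lfloor k/2\rfloor$. The only cells are the $Y_x$, and each has $k$ variables $y_i$ with $i\in\mathbb Z_k$. Let $W_{x,b}$ consist of the characteristic vectors of the $k$ cyclic intervals of length $h+b$. Both $h$ and $h+1$ lie between $k/4$ and $3k/4$, as Definition 5 requires.

The group $H$ is generated by the rotations of single cells. These are positive $k$-symmetries, and they witness mobility.

Each cell has the pin $\{y_{i-1}\lor\neg y_i:i\in\mathbb Z_k\}$ and, for $1\le d\le k-2$, the pin
$$\{\,y_{i-1}\lor\neg y_i\lor y_{i+d},\quad y_{i-1}\lor\neg y_i\lor\neg y_{i+d}\;:\;i\in\mathbb Z_k\,\}.$$
An interval that starts at $i$ falsifies exactly one clause of each pin. These clauses are $P=y_{i-1}\lor\neg y_i$ and $P\lor\ell_d$, where $\ell_d$ is the false literal of $y_{i+d}$. Together they mention the whole cell.

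Suppose that a $(k-1)$-symmetry $\psi$ keeps these clauses in their orbits. Write $\psi(P)=y_{i'-1}\lor\neg y_{i'}$. Then $\psi(P\lor\ell_d)$ is a rotation of $P\lor\ell_d$ that contains $\psi(P)$. One of the two literals of $P$ is the only literal of its sign in $P\lor\ell_d$, so this rotation must be by $i'-i$. Hence $\psi(\ell_d)$ is a literal of $y_{i'+d}$.

If $i'\ne i$, then $\psi$ moves all $k-2$ variables $y_{i+d}$. It also moves $y_{i-1}$ and $y_i$, because $P$ and $\psi(P)$ share no literal. This is impossible for a $(k-1)$-symmetry. So $i'=i$ and all the clauses are fixed, which proves rigidity.

For $k=2$, let $Y_x=(a,a',b,b')$, and let the legal words be those of odd weight. Such a word encodes $0$ if $a\ne a'$, and $1$ if $b\ne b'$. Put
$$\mathcal E_x=\{a\lor\neg a',\ \neg a\lor a'\},\qquad\mathcal E_{\neg x}=\{b\lor\neg b',\ \neg b\lor b'\}.$$
The transpositions $(a\,a')$ and $(b\,b')$ generate $H$ and witness mobility. Each cell has two pins: the four sign patterns on $(a,a')$, and the four on $(b,b')$. A nontrivial 1-symmetry is a flip. It changes the number of negative literals in some $P_t(\alpha)$, and so takes that clause out of its orbit. This proves rigidity.

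In both cases $|Y|$ and $T$ are $O(kn^2)$, each pin has at most three orbits, and $\lambda=O(k+r)$. Thus $K=O(m2^r)=O(kn^5)$, and (1) gives the bound. ∎

### 4.2 Symmetries of linear size

To reach $k=\Omega(N)$, we let the symmetries of different cells share most of the variables they move.

*Proof of Lemma 10(2).* Put $\nu=|X|$, $q=18\nu$, $g=q\nu$ and $\kappa=k/2$. By assumption $\kappa\ge2g$.

**A code.** Choose $q$ partitions of $X$ into three parts, placing each element uniformly and independently. For $v\in\mathbb F_2^X$, call a part *odd* if the coordinates of $v$ in it sum to $1$.

If $v$ has odd Hamming weight, then every partition has an odd part. Suppose that $v\ne0$ has even weight. A partition has no odd part with probability at most $1/3$, since at most one placement of the last element of the support achieves this. Otherwise it has two odd parts. By Hoeffding's inequality, the probability that more than $q/2$ partitions have no odd part is at most $e^{-q/18}=e^{-\nu}$.

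Since $2^\nu e^{-\nu}<1$, we can fix partitions for which every $v\ne0$ has at least $q$ odd parts. A unit vector $e_x$ has exactly $q$.

We define a list of *bundles* $\gamma$. Each has a linear form $f_\gamma$ on $\mathbb F_2^X$ and a multiplicity $\mu_\gamma\ge1$. Put $R=\lfloor(\kappa-2g)/q\rfloor$.

- Order each part of each partition. Every nonempty initial segment of a part gives a bundle, whose form is the sum of its coordinates. The multiplicity is $R+1$ if the segment is the whole part, and $1$ otherwise. There are $g$ such bundles. Let $g_x\le g$ be the number of them whose form involves $v_x$.
- Put $\mu_x=\kappa-Rq-g_x$, so that $g\le\mu_x\le3g$. For each $x$, add two bundles with form $v_x$ and multiplicities $1$ and $\mu_x-1$.

Let $\|v\|$ be the total multiplicity of the bundles with $f_\gamma(v)=1$. Then $\|e_x\|=Rq+g_x+\mu_x=\kappa$. If $v_x=v_{x'}=1$ for some $x\ne x'$, then
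$$\|v\|\ge Rq+\mu_x+\mu_{x'}\ge Rq+\mu_x+g_x=\kappa .$$
So $\|v\|\ge\kappa$ for every $v\ne0$.

**The encoding.** A bundle of multiplicity $\mu$ has $2\mu$ variables and two legal states. State $0$ is $0^\mu1^\mu$ and state $1$ is $1^\mu0^\mu$. The cell $Y_x$ is the union of the two bundles added for $x$, and it encodes the sum of their states modulo $2$. Every other bundle is a cell by itself. Each $W_{x,b}$ consists of two complementary words, so the condition on values holds.

The group $H=\mathbb F_2^X$ acts as follows: $v$ exchanges the two halves of every bundle with $f_\gamma(v)=1$. The element $e_x$ is positive, moves exactly $2\kappa=k$ variables, and witnesses mobility.

For every nonempty set $Q$ of at most three bundles, take the pin whose $2^{|Q|}$ clauses each forbid one combination of states on $Q$.

**Rigidity.** Suppose that a $(k-1)$-symmetry $\psi$ keeps every $P_t(\alpha)$ in its orbit. Let $P_\gamma$ be the clause forbidding the state that $\gamma$ has under $\alpha$. Either $\psi$ fixes $P_\gamma$, or it maps $P_\gamma$ to the clause with all signs reversed. Put $c_\gamma=0$ in the first case and $c_\gamma=1$ in the second. In the second case $\psi$ moves all $2\mu_\gamma$ variables of $\gamma$.

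By the pin of $Q$, the values $c_\gamma$ for $\gamma\in Q$ are the values of the forms $f_\gamma$ at a common vector. So $c$ satisfies every linear relation among at most three of the forms.

Define $v$ by letting $v_x$ be the value of $c$ on the first bundle of $Y_x$. Every form is either a coordinate or the sum of a coordinate and the form of the preceding initial segment. By induction, $c_\gamma=f_\gamma(v)$ for all $\gamma$. Thus $\psi$ moves at least $2\|v\|$ variables, which forces $v=0$. Hence $\psi$ fixes every $P_t(\alpha)$.

**Counting.** We have $|Y|\le2(3qR+g+3g\nu)\le3k+\mathrm{poly}(n)$. A cell has at most $k/18+\mathrm{poly}(n)$ variables, so $\lambda\le k/6+\mathrm{poly}(n)$. The numbers of bundles, pins and classes are $\mathrm{poly}(n)$. Now (1) gives the bound. ∎

### 4.3 The hierarchy and its limits

**Theorem 11.** *Let $k\ge2$. In each of the following cases there is a formula $\Phi$ with $N$ variables and $\mathrm{poly}(N)$ clauses such that $S_{k\text{-SR-I}}(\Phi)=\mathrm{poly}(N)$ and the stated lower bound holds.*

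1. *If $N/k$ is sufficiently large, then $S_{(k-1)\text{-SRC-II}}(\Phi)\ge2^{\Omega((N/k)^{1/5})}$.*
2. *If $N$ is sufficiently large and $k\le N/4$ is even, then $S_{(k-1)\text{-SRC-II}}(\Phi)\ge2^{N^{\Omega(1)}}$.*

*All implied constants are independent of $k$.*

*Proof.* For the first case, use Lemma 10(1) with $n=\Theta((N/k)^{1/5})$. Pad the locked formula to $N$ variables, and apply Theorems 8 and 9.

This also proves the second case when $k\le\sqrt N$. For larger $k$, take $n=\lfloor N^\delta\rfloor$ with a small absolute constant $\delta>0$. Then $72|X|^2\le\sqrt N<k$, so Lemma 10(2) applies. Its formula has at most $19N/24+\mathrm{poly}(n)\le N$ variables, and we conclude in the same way. ∎

The second case cannot be extended to all odd $k$.

**Theorem 12.** *Let $k\ge5$ be prime. Every unsatisfiable formula $\Phi$ with $N$ variables satisfies*
$$S_{(k-1)\text{-SR-I}}(\Phi)\le O(N^2)\cdot(k+2)^{3N/k}\cdot S_{k\text{-SR-I}}(\Phi).$$

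*Proof.* A permutation of the variables is a product of at most $N$ of its own powers, each of prime-power order. If a permutation of order $p^e$ moves exactly $k$ points, then $p$ divides $k$, so the permutation is a $k$-cycle. At the cost of a factor $N$, we may therefore assume that each symmetry step uses a $(k-1)$-symmetry or a $k$-cycle.

Let $G$ be generated by the $k$-cycles that preserve $\Phi$. Each generator is supported in one orbit. So $G$ is the direct product of its restrictions $G_\Delta$ to its nontrivial orbits $\Delta$, of which there are at most $N/k$.

Each $G_\Delta$ is primitive. Indeed, a $k$-cycle that moved a block of size at least two would move $k$ blocks, and hence at least $2k$ points. Jordan's theorem states that a primitive group of degree at least $p+3$ that contains a cycle of prime length $p$ contains the alternating group [7, Theorem 3.3E]. As $k$ is odd, $G_\Delta$ is the alternating group whenever $|\Delta|\ge k+3$.

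For these orbits put $G'_\Delta=G_\Delta$. For the others, let $G'_\Delta$ be the pointwise stabilizer of three points of $\Delta$; its elements move at most $k-1$ points. The product $G'$ of the groups $G'_\Delta$ has index at most $(k+2)^{3N/k}$ in $G$. Using 3-cycles in the alternating factors, we can write each element of $G'$ as a product of at most $N$ positive global $(k-1)$-symmetries.

Fix representatives $g$ of the cosets $G'g$. We derive $g(C)$ for every representative $g$ and every line $C$. Input clauses and resolution steps translate directly. Let $C=\sigma(A)$.

- If $\sigma$ is a $(k-1)$-symmetry, apply $g\sigma g^{-1}$ to $g(A)$.
- If $\sigma$ is a $k$-cycle, write $g\sigma=hg'$ with $h\in G'$ and $g'$ a representative. Apply the factors of $h$ to $g'(A)$. ∎

## 5 Separating Types of Symmetries

We begin with complementation.

**Theorem 13.** *Both 2-SRC-I and 1-SRC-II are exponentially separated from SR-II.*

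*Proof.* We use two encodings in which the only cells are the $Y_x$ and all words are legal. In both, $H$ only changes signs, and each variable $y\in Y$ has the pin consisting of the unit clauses $y$ and $\neg y$. A positive symmetry that keeps one of these units in its orbit must fix it. So both encodings are rigid for all positive symmetries. By Theorem 9, their locked formulas require SR-II refutations of size $2^{\Omega(n)}$.

**Parity.** Let $Y_x$ have two variables and encode their sum modulo $2$. Let $H$ be generated by the maps that negate both variables of one cell. This encoding is mobile for 2-symmetries, so Theorem 8 gives a polynomial 2-SRC-I refutation.

**Majority.** Let $Y_x$ have three variables and encode their majority. Let $H$ be generated by all flips. We follow the proof of Theorem 8 with $E_x=[Y_x\ne000]$ and $E_{\neg x}=[Y_x\ne111]$. Every other clause of $\mathcal E_\ell$ is obtained from $E_\ell$ by one flip. It remains to check that these flips are valid local steps.

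For a line $C$ of the regular refutation of $F_n$, let $\Gamma_C\subseteq\Phi$ contain the input clauses used to derive $C^*$, including the premises of symmetry steps. We maintain the following invariant. If $x$ is not a pivot in the derivation of $C$, then the $Y_x$-part of each main clause in $\Gamma_C$ is $E_x$, $E_{\neg x}$ or empty. This holds for an axiom $D_j$, because only the two main clauses built from $D_j^*$ are used.

Consider a step with pivot $x$ and premises $C_1,C_2$. By regularity, $x$ is not a pivot in the derivation of either premise. A flip in $Y_x$ therefore maps each main clause of $\Gamma_{C_i}$ to a main clause with the same padding. It also preserves every class of pin clauses and fixes the unit clauses. So it maps $\Gamma_{C_i}$ into $\Phi$, as required. These flips change no other cell, so the invariant is preserved. ∎

The remaining separations follow from two known transformations.

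**Lemma 14.** *Let $\Phi$ be unsatisfiable.*

1. *(After [8, Theorem 36].) There is a formula $\Phi'\supseteq\Phi$ of polynomial size with $S_{\text{SRC-I}}(\Phi')\ge S_{\mathrm{Res}}(\Phi)$.*
2. *([12], as stated in [8, Theorem 35].) There is a formula $\Phi''$ of polynomial size, from which $\Phi$ has a polynomial Resolution derivation, with $S_{\text{SRC-II}}(\Phi'')\ge S_{\mathrm{Res}}(\Phi)$.*

*Proof of (1).* Let $\Phi$ have width $w$ and variables $v_1,\dots,v_N$. Add the clauses $v_i\lor d_1\lor\dots\lor d_{w+i}$, where the variables $d_e$ are new. A global symmetry fixes each added clause, since its length is unique. So it maps $\Phi$ to itself, and therefore fixes every $v_i$. The new variables occur only positively and are never pivots. The lines that avoid them form a Resolution refutation of $\Phi$. ∎

**Corollary 15.** *The systems 2-SR-II and 1-SRC-II are exponentially separated from SRC-I. The systems 2-SR-III and 1-SRC-III are exponentially separated from SRC-II.*

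*Proof.* Theorems 11 and 13 give formulas $\Phi$ that are hard for Resolution and easy for 2-SR-II and 1-SRC-II, respectively. A local refutation of $\Phi$ is also a local refutation of $\Phi'$. Preceded by a derivation of $\Phi$, it is a dynamic refutation of $\Phi''$. ∎

Write $\Pi\preceq\Pi'$ if $\Pi'$ is at least as permissive as $\Pi$ in all three parameters: the size $k$, the order SR $<$ SRC, and the order I $<$ II $<$ III. Call 1-SR-I, 1-SR-II, 1-SR-III and 1-SRC-I *trivial*. These four systems are p-equivalent to Resolution. The first three allow only the identity, and the last is treated in [8, Lemma 12].

**Corollary 16.** *Let $\Pi$ and $\Pi'$ be systems from Definition 2 whose sizes are constant or unbounded, and let $\Pi'$ be static. If $\Pi$ is trivial or $\Pi\preceq\Pi'$, then $\Pi'$ p-simulates $\Pi$. In every other case, $\Pi$ is exponentially separated from $\Pi'$.*

*Proof.* The simulations are immediate. Otherwise $\Pi$ is nontrivial and exceeds $\Pi'$ in some parameter.

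- If $\Pi'$ has the smaller size $k'$, then $\Pi\succeq(k'+1)$-SR-I and $\Pi'\preceq k'$-SRC-II. Apply Theorem 11.
- If only $\Pi$ allows complementation, then $\Pi\succeq$ 2-SRC-I or $\Pi\succeq$ 1-SRC-II. Apply Theorem 13.
- If $\Pi'$ is global and $\Pi$ is not, then $\Pi\succeq$ 2-SR-II or $\Pi\succeq$ 1-SRC-II. Apply Corollary 15.
- If $\Pi$ is dynamic, then $\Pi\succeq$ 2-SR-III or $\Pi\succeq$ 1-SRC-III. Apply Corollary 15. ∎

## 6 Guards and Dynamic Symmetries

The results of this section use a feature of the rule as defined in [8]. The premises of a symmetry step are just $\varphi(\Gamma)$, so the inference $\varphi(\Gamma)\vdash\varphi(A)$ can itself justify the next step. A large symmetry can thus be applied in small pieces, provided that the intermediate premises are available.

**Theorem 17.** *For every fixed $d$, the system 1-SRC-II is exponentially separated from depth-$d$ Frege.*

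*Proof.* For odd $n$, let $T_n$ be the Tseitin formula on the $n\times n$ torus. It states that every vertex has an odd number of true incident edges. Håstad [9] proved that it requires depth-$d$ Frege refutations of size $\exp(\Omega(n^{1/(58(d+1))}))$.

Let $\Phi$ consist of the unit clause $\neg z$, the clauses $z\lor D$ for $D\in T_n$, and the clauses $\neg z\lor D$ for all sign patterns $D$ on the four edges at a vertex. Setting $z=0$ gives $T_n$, so the lower bound holds for $\Phi$.

For the upper bound we flip cycles, as in [13]. Fix a spanning tree. When all other edges are set to $0$, unit propagation refutes $T_n$. So in polynomially many steps we establish $z\lor T_n\vdash z\lor C$, where $C$ consists of positive literals of edges outside the tree.

Take $e\in C$. Negating the fundamental cycle of $e$ preserves $T_n$ and changes only the literal $e$ in $C$. Flip $z$, then flip the edges of this cycle one at a time, and then flip $z$ again. All premises along the way are input clauses, and the last step has premises $z\lor T_n$. Resolving on $e$ establishes $z\lor T_n\vdash z\lor(C\setminus\{e\})$.

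Repeating this for each literal of $C$ derives $z$, and hence the empty clause. ∎

In a dynamic system, the intermediate premises can be supplied by *weakening*. This rule infers $A\lor\ell$ from $A$, where $\ell$ is a literal over the variables of the formula.

**Theorem 18.** *Allow weakening in all systems. Let $\Phi$ have $N$ variables and $m$ clauses.*

1. *If $\Phi$ has a non-tautological clause of width $w$, then an SRC-III refutation with $S$ lines can be converted into a 2-SRC-III refutation with $(2N)^w\,\mathrm{poly}(S,N,m)$ lines.*
2. *If $\Phi$ has width at most $w$, then an SR-III refutation with $S$ lines can be converted into a 2-SR-III refutation with $(2N)^{2w}\,\mathrm{poly}(S,N,m)$ lines.*

*The conversions take time polynomial in these bounds.*

*Proof.* **Guards and anchors.** In case 1, let $\mathcal G$ be the group of all symmetries, and let $V$ be the set of variables of the given clause.

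In case 2, let $\mathcal G$ be the group of positive symmetries. We may assume $N\ge2w$, since otherwise exhaustive Resolution suffices. As $\Phi$ is unsatisfiable, it has a clause $C_+$ with only positive literals and a clause $C_-$ with only negative literals. Let $V$ be a set of $2w$ variables that includes those of $C_+$ and $C_-$.

A *guard* is a non-tautological clause with exactly $|V|$ literals. There are at most $(2N)^{|V|}$ guards. A *$V$-guard* is a guard over $V$.

Each $\mathcal G$-orbit of guards has a $V$-guard that contains an input clause. In case 1 there is only one orbit. In case 2 an orbit is determined by the number of negative literals. At least $w$ literals have the same sign, and they can be placed so as to include $C_+$ or $C_-$. Fix one such $V$-guard in each orbit and call it the *anchor*. Write $\hat G$ for the anchor in the orbit of $G$. Any clause that contains an anchor can be derived by at most $2N$ weakenings.

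The $V$-guards of one orbit are connected by flips in $V$ in case 1, and by transpositions in $V$ in case 2. Fix a breadth-first spanning tree of this graph, rooted at the anchor. For a $V$-guard $G$, let its path be
$$\hat G=G_0,\ G_1,\ \dots,\ G_d=G,\qquad G_i=\tau_i(G_{i-1}),\quad d\le|V|,$$
and put $\sigma_G=(\tau_d\cdots\tau_1)^{-1}$. For every other guard, choose any $\sigma_G\in\mathcal G$ with $\sigma_G(G)=\hat G$. For a clause $C$, define
$$C^G=\sigma_G(C\lor G)=\sigma_G(C)\lor\hat G .$$

**Copying the proof.** We go through the given refutation in order. For each step with premises $\Delta$ and conclusion $C$, and for each guard $G$, we establish $\Delta^G\vdash C^G$. All these clauses contain an anchor, so they can be made lines whenever needed.

A weakening step translates directly. So does a resolution step whose translated pivot does not occur in $\hat G$. If the pivot does occur there, then $C^G$ contains one of the translated premises, and we use weakening.

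Consider a symmetry step $\varphi(\Gamma)\vdash\varphi(A)$ with justification $\Gamma\vdash A$. The guard $G'=\varphi^{-1}(G)$ also has anchor $\hat G$. The justification is a chain of earlier steps, so $\Gamma^{G'}\vdash A^{G'}$ is already established. The symmetry $\tau=\sigma_G\,\varphi\,\sigma_{G'}^{-1}$ maps $\hat G$ to itself, and $\tau(B^{G'})=\varphi(B)^G$ for every clause $B$.

We factor $\tau$ into at most $2N$ elements of $\mathcal G$, each a 2-symmetry that maps $\hat G$ to itself. On the variables of $\hat G$, we use exchanges of two literals of $\hat G$, taken of equal sign in case 2. On the other variables we use transpositions and, in case 1, flips.

Apply the factors one at a time. All intermediate premises contain $\hat G$, so weakening supplies them. The last application establishes $\varphi(\Gamma)^G\vdash\varphi(A)^G$.

**Removing the guards.** We have now established $\Phi^G\vdash\hat G$ for every guard $G$. We derive the $V$-guards in order of their distance from the anchors. The anchors themselves follow by weakening.

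Given $G$, apply $\tau_1,\dots,\tau_d$ in turn to $\Phi^G\vdash\hat G$. The $i$-th application has conclusion $G_i$, and all its premises contain $G_i$. For $i<d$, the clause $G_i$ has already been derived, so weakening supplies these premises. For $i=d$, the premises are the clauses $D\lor G$ with $D\in\Phi$, which are weakenings of input clauses. This derives $G$.

Finally, resolve the $2^{|V|}$ guards over $V$ to the empty clause. Each guard costs $\mathrm{poly}(S,N,m)$ lines in total, and the construction is explicit. ∎

**Corollary 19.** *With weakening, 2-SRC-III simulates SRC-III quasi-polynomially on all formulas, and polynomially on formulas that have a non-tautological clause of bounded width. With weakening, 2-SR-III p-simulates SR-III on formulas of bounded width.*

*Proof.* An unsatisfiable formula with $m$ clauses has a non-tautological clause of width at most $\log_2m$. Otherwise a random assignment would satisfy it with positive probability. All three statements now follow from Theorem 18. ∎

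## 7 Conclusion and Open Problems

For static symmetries of constant size, the only p-simulations are those given by the definitions and by the equivalence of 1-SRC-I with Resolution. At linear sizes the answer depends on the arithmetic of $k$. It remains to classify the odd composite values of $k$ and the values above $N/4$. The optimal exponents in Theorem 11 are also open.

For dynamic symmetries, the main question is whether the hierarchy is strict without weakening. By Corollary 19, an exponential separation of SRC-III from 2-SRC-III would show that weakening gives 2-SRC-III an exponential speed-up. With weakening, we do not know whether the quasi-polynomial overhead can be removed, or whether flips alone suffice.
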